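# The Computational Price of Short Sub-Regressions in Model-Based Variable Decorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CorReg method of Théry, Biernacki and Loridant describes correlated covariates by a two-layer system of sub-regressions, selected with a BIC criterion. We ask how short the sub-regressions returned by a polynomial-time method can be. We take $d$ Gaussian covariates that follow the model exactly, with at most $k$ predictors per sub-regression and variance inflation factors at most $V$. There are $n=d^c$ observations, for a fixed $c\ge10$, and the output must be a two-layer system that fits in Kullback–Leibler divergence. Exhaustive search attains length $k$ for every $V$. We show that polynomial time attains it when $V\le n/d^7$. Unless NP = RP, it does not when $V=nd^3$, already for $k=13$. For $V=n^\lambda$, with $k\ge22$ and $60\le\lambda\le\log d/\log k$, length $k^{4\lambda}$ is attainable and, unless NP = RP, length $k^{\lambda/40}$ is not. Under the same assumption, for $k=22$, $V=n^{4\log_2d}$ and any $\nu>0$, no polynomial-time method guarantees at most $d^{2-\nu}$ coefficients, or comes within $d^{2-\nu}$ of the smallest Gaussian BIC.

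**Keywords.** Sub-regressions, collinearity, model selection, Gaussian Bayesian networks, computational lower bounds

## 1 Introduction

Théry, Biernacki and Loridant [15] handle correlated covariates by splitting them into two groups. The *free* covariates are independent, and every other covariate is a noisy linear function of a few free ones. Their method, CorReg, has two aims. It supplies uncorrelated covariates to a later regression, and it explains the correlations through equations short enough to be read. The system is selected by a random walk on a BIC criterion, with no bound on the time needed. It is thus natural to ask what the best possible search could guarantee.

Such a system is a Gaussian Bayesian network with two layers. For general networks, optimizing a score is NP-hard [5]. Finding a small network remains hard with an independence oracle [6], and under the promise that one exists [3]. These results concern discrete variables and unrestricted depth. They do not apply to CorReg, which we will see is easy when the covariance matrix is known exactly.

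For Gaussian networks with equal noise variances, Daskalakis, Kandiros and Yao [7] show that the required sample size does not depend on the condition number. Polynomial-time methods are available in that setting, with guarantees that depend on the variances and on the smallest nonzero coefficient [7, 14]. CorReg assumes neither equal noise variances nor large coefficients, and it is most useful when its noise variances are very small.

The closest results in spirit concern a single sparse regression on a worst-case design. There it is hard to return even an approximately sparsest fit [9]. Zhang, Wainwright and Jordan [16] also show that polynomial-time sparse estimators pay for ill-conditioning while exhaustive search does not. In CorReg the predictors are independent, so each sub-regression is easy once the free covariates are known. Any difficulty has to come from choosing them.

We show that this choice is governed by the largest variance inflation factor $V$, measured against the sample size $n$. The table summarizes the results for Gaussian covariates, $n=d^c$ with $c\ge 10$, and two-layer outputs. The length of a sub-regression is its number of predictors, and $k$ bounds the true lengths.

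| Collinearity | Attainable in polynomial time | Not attainable unless NP = RP |
|---|---|---|
| $V\le n/d^7$ | length $k$ | |
| $V=nd^3$, $k=13$ | bounded length | length 15 |
| $V=n^\lambda$, $k\ge22$, $60\le\lambda\le\log d/\log k$ | length $k^{4\lambda}$ | length $k^{\lambda/40}$ |
| $V=n^{4\log_2d}$, $k=22$ | $d^2$ coefficients | $d^{2-\nu}$ coefficients |

The two aims of CorReg therefore behave differently. A set of nearly uncorrelated covariates that explains the others can be found efficiently in every row of the table. Short equations cannot: in the last row, an efficient method can hardly improve on using every coefficient.

Section 2 sets out the model and what exhaustive search achieves. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 concludes, and the proofs are in the Appendix.

## 2 Sub-regression structures and their accuracy

### 2.1 The model

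Let $X=(X^1,\dots,X^d)$ have covariance $\Sigma$, and put $\Theta=\Sigma^{-1}$. A *structure* $S$ gives each covariate $j$ a set of predictors $J_p^j$. The covariates with no predictor form the free set $J_f$, and the others form the response set $J_r$. We require $J_p^j\subset J_f$ for all $j$. The *length* of $S$ is $\max_j|J_p^j|$ and its *size* is $|S|=\sum_j|J_p^j|$. Subscripts $f$ and $r$ denote the corresponding blocks of vectors and matrices.

**Hypothesis 1** *The vector $X$ is centered Gaussian, with variances in $[1/2,2]$. For a structure $S^*$ of length at most $k$, where $k\ge1$,*
$$X^j=\sum_{u\in J_p^{*j}}\alpha_{ju}X^u+\sigma_j\varepsilon_j\qquad(j\in J_r^*).$$
*Here $\sigma_j>0$, the $\varepsilon_j$ are standard Gaussian, and the free covariates and the $\varepsilon_j$ are mutually independent.*

**Hypothesis 2** *The variance inflation factors satisfy $\Sigma_{jj}\Theta_{jj}\le V$ for all $j$.*

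**Hypothesis 3** *We observe $n=d^c$ independent copies of $X$, where $c\ge10$ is a fixed integer.*

We write $\mathcal M_d(k,V)$ for the laws that satisfy Hypotheses 1 and 2. Hypothesis 3 holds throughout, and asymptotics are as $d\to\infty$.

**Remarks**

- Hypothesis 1 is the model of [15] with one-component mixtures. Lower bounds on length and size therefore hold for the larger mixture model too.
- An algorithm receives $k$ and the data, rounded to a polynomial number of binary places that is at least $2\log_2(nV)$. It may be randomized.

### 2.2 Loss of a structure

Put $v_j(A)=\operatorname{Var}(X^j\mid X^A)$ and
$$\Delta(S)=\frac12\Big(\sum_{j=1}^d\log v_j(J_p^j)-\log\det\Sigma\Big).\tag{1}$$
This is the smallest Kullback–Leibler divergence from the law of $X$ to a law that factorizes along $S$. The minimum is attained by the product $Q_S$ of the true conditional laws. We call $S$ *accurate* if $\Delta(S)\le1/10$. We do not ask for $S^*$ itself, so identifiability plays no role.

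For a positive definite $M$, let $T(M)=\sum_j\log M_{jj}-\log\det M\ge0$. The Schur determinant formula gives
$$2\Delta(S)=T(\Sigma_{ff})+T\big((\Theta_{rr})^{-1}\big)+\sum_{j\in J_r}\log\frac{v_j(J_p^j)}{v_j(J_f)}.\tag{2}$$
The three terms are nonnegative. They measure correlation between free covariates, correlation between residuals, and omitted predictors. A hat will mean that $\Sigma$ is replaced by the sample second-moment matrix $\hat\Sigma$.

### 2.3 What exhaustive search achieves

With centered Gaussian marginals, the two criteria of [15] are, up to a constant,
$$\mathrm{BIC}(S)=n\sum_j\log\hat v_j(J_p^j)+(|S|+d)\log n+\pi(S).$$
Here $\pi=0$ for the uniform prior, and $0\le\pi(S)\le2(|S|+3d)\log d$ for the hierarchical prior. Everything below holds for both.

**Proposition 1** *There are absolute constants $c_1,C_1>0$ such that, under Hypotheses 1 and 3, with probability $1-o(1)$ uniformly in the law, every structure satisfies*
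$$\mathrm{BIC}(S)-\mathrm{BIC}(S^*)\ge c_1n\min\{\Delta(S),1\}+\tfrac1{10}|S|\log n-C_1kd\log n.$$

So, for fixed $k$, a BIC minimizer is accurate and has size $O(kd)$, whatever $V$ is. A minimizer among structures of length at most $k$ is accurate as well. The obstacles found in Section 4 are therefore purely computational.

## 3 Selecting a structure in polynomial time

### 3.1 Choosing the free covariates

Put $\tau=10\sqrt{d/n}$ and, for $i\ne j$,
$$\hat\rho_{ij}=\frac{\hat\Sigma_{ij}}{(\hat\Sigma_{ii}\hat\Sigma_{jj})^{1/2}},\qquad\hat\theta_{ij}=\frac{\hat\Theta_{ij}}{(\hat\Theta_{ii}\hat\Theta_{jj})^{1/2}}.$$
The graph $G_1$ joins $i$ and $j$ when $|\hat\rho_{ij}|>\tau$, and $G_2$ joins them when $|\hat\theta_{ij}|>\tau$.

In the true structure, both $\Sigma_{ff}$ and $\Theta_{rr}$ are diagonal. We therefore call a partition $(J_f,J_r)$ *admissible* if $J_f$ contains no edge of $G_1$ and $J_r$ contains no edge of $G_2$. Each constraint involves two covariates, so finding an admissible partition is a 2-SAT problem, solvable in linear time [1].

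### 3.2 Choosing the predictors

**Algorithm A** Use 2-SAT to find an admissible partition in which every covariate of degree more than $k$ in $G_1\cap G_2$ is free. Give each response its neighbours in $G_1\cap G_2$ as predictors.

**Algorithm B** Put $\gamma=4d\tau$.

1. Find an admissible partition, with free set $J_f^0$.
2. By linear programming, find $x\in[0,1]^d$ such that $x_i+x_j\le1$ on the edges of $G_1$, $x_i+x_j\ge1$ on the edges of $G_2$, and the sum of $x$ over the $G_1$-neighbours of each covariate is at most $k$.
3. Take $J_f=\{u:x_u>1/2\}\cup\{u\in J_f^0:x_u=1/2\}$.
4. For each $j\notin J_f$, start with $A=\emptyset$. While $\hat v_j(A)>(1+\gamma)\hat v_j(J_f)$, compute the least squares residual of $X^j$ on $X^A$, and add to $A$ every free covariate whose sample correlation with it exceeds $2\sqrt d\,\tau$ in absolute value. Return $J_p^j=A$.

In both algorithms a response left without predictors is declared free, which does not change (1). The rounding in step 3 is that of [11], and step 4 is a form of stagewise orthogonal matching pursuit [8].

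**Theorem 1** *Under Hypotheses 1 to 3 and for large $d$, the following holds with probability at least $1-2e^{-d/2}$.*

*(a) If $V\le n/d^7$, Algorithm A returns in polynomial time a structure of length at most $k$ with $\Delta=O(1/d)$.*

*(b) If $V\le n^\lambda$, Algorithm B returns in polynomial time a structure of length at most $(2k^2+1)^{\lceil(3\lambda+1)/2\rceil}$ with $\Delta=O(1/d)$.*

**Remarks**

- No lower bound on the nonzero coefficients is needed, and a free covariate may appear in any number of sub-regressions.
- Given the exact $\Sigma$ and $\tau=0$, the same proof shows that Algorithm A attains length $k$ and $\Delta=0$ for every $V$.

## 4 Limits of polynomial-time selection

### 4.1 Lower bounds

A goal is *attainable* on $\mathcal M_d(k,V)$ if some polynomial-time algorithm meets it with probability bounded away from zero, for all large $d$ and all laws in the class.

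**Theorem 2** *Assume NP $\ne$ RP and Hypothesis 3.*

*(a) An accurate structure of length at most 15 is not attainable on $\mathcal M_d(13,nd^3)$.*

*(b) Fix $\nu\in(0,1)$. Let $b=b(d)\ge2$ and $\ell=\ell(d)\ge1$ be integers, computable in time polynomial in $d$, with $b^\ell\le d^{1-\nu}$ for large $d$. An accurate structure of size at most $d\,b^\ell/50$ is not attainable on $\mathcal M_d(9b+4,n^{4\ell})$.*

Together with Theorem 1, this determines the exponent of $k$ up to a constant factor.

**Corollary 1** *Fix $k\ge22$, and let $\lambda=\lambda(d)$ be rational and polynomial-time computable, with $60\le\lambda\le\log d/\log k$ for large $d$. On $\mathcal M_d(k,n^\lambda)$, an accurate structure of length at most $k^{4\lambda}$ is attainable. Unless NP = RP, one of length at most $k^{\lambda/40}$ is not.*

**Corollary 2** *Assume NP $\ne$ RP and fix $\nu\in(0,1)$. On $\mathcal M_d(22,n^{4\log_2d})$, neither of the following is attainable:*

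- *an accurate structure of size at most $d^{2-\nu}$;*
- *a structure whose BIC exceeds the minimum by at most $d^{2-\nu}$.*

Corollary 2 covers in particular the random walk of [15], with any polynomial number of steps and restarts.

### 4.2 Illustration of the mechanism

Suppose that two covariates are a rotation of two others, up to a small noise. By rotation invariance of the Gaussian law, either pair can be taken as free, but a mixed pair cannot. A sparse orthogonal matrix with connected support extends this to a large block of covariates with only two valid orientations. Such a block stores one Boolean variable.

Now add to a covariate a tiny multiple $\delta$ of a second one, to the second a multiple $\delta$ of a third, and so on. If $\delta$ is well below $n^{-1/2}$, the resulting correlations are invisible, so the sample says nothing about the orientations. If the noise is smaller still, the added terms cannot be left out of a sub-regression.

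Since a response may not be used as a predictor, it has to be replaced by its own sub-regression. This substitution travels along the chain until it meets a free covariate. We make the chain cycle through the three literals of a clause. The substitution then stops within three steps if the clause is satisfied, and runs to the end otherwise.

### 4.3 Construction of the hard laws

Let a formula have $N$ clauses of three literals each. Take $d=N^{\lceil2/\nu\rceil}$, with $\nu=1/2$ for part (a). We may assume that $N$ is large.

**The nodes** For each clause we build a directed acyclic graph whose vertices, called *nodes*, are labelled by literals.

- For (a), one node carries the first literal. It has three children, which carry the three literals. Put $D=1$.
- For (b), there are levels $0,\dots,D$ with $D=3\ell-1$. Level 0 has $w=\lfloor d/(17N)\rfloor$ nodes, all with the same single child on level 1. Below this child grows a tree, in which a node on level $h<D$ has $b$ children if $h\equiv1\pmod3$ and one child otherwise. Nodes on level $h$ carry literal number $1+(h\bmod3)$.

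In (b), the tree has $b^\ell$ leaves and at most $5b^\ell$ nodes. As $N\le d^{\nu/2}$, we have $w\ge d/(18N)\ge5b^\ell$. In both cases there are thus at most $2d/17$ nodes in total, and no more arcs than nodes.

**The blocks** A Boolean variable that labels $m$ nodes receives $8m$ covariates $(\pm,a,i)$, with $a\in\mathbb Z/2m\mathbb Z$ and $i\in\{1,2\}$. Define a map $U$ from the $+$ half to the $-$ half by
$$(Up)_{a,i}=\tfrac12\big[p_{a,1}+p_{a,2}+(-1)^i(p_{a+1,1}-p_{a+1,2})\big].$$
It is orthogonal, being a product of two layers of $2\times2$ orthogonal maps. The blocks use at most $16d/17$ covariates, and we call the others *padding*.

Let $O$ be the symmetric matrix equal to $\begin{pmatrix}0&U'\\U&0\end{pmatrix}$ on each block and zero elsewhere. Let $\mathcal N(j)=\{u:O_{ju}\ne0\}$. Each block is a connected bipartite graph of degree four, and the nonzero entries of $O$ are $\pm1/2$.

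Number the nodes of the variable $h=0,\dots,m-1$, and identify node $h$ with the covariate $(\pm,2h,1)$, using the sign of its literal. This covariate and its neighbours lie in the four pairs $(-,2h-1,\cdot)$, $(-,2h,\cdot)$, $(+,2h,\cdot)$ and $(+,2h+1,\cdot)$. Hence
$$\text{the sets }\{t\}\cup\mathcal N(t),\text{ for }t\text{ a node, are pairwise disjoint.}\tag{3}$$

**The law** Let $E_{st}=1$ if node $t$ is a child of node $s$, and $E_{st}=0$ otherwise. Put
$$\delta=\frac1{d\sqrt n},\qquad\sigma=\frac{\delta^D}{100},\qquad\alpha=\sqrt{1-\sigma^2}.$$
We define $P$ as the law of
$$X=(I-\delta E)^{-1}W,\qquad W\sim N(0,I+\alpha O).\tag{4}$$

For an assignment $z$, let $J_f(z)$ consist of the padding, the $+$ halves of the true variables and the $-$ halves of the false ones. A node then lies in $J_f(z)$ exactly when its literal is true.

The law $P$ can be sampled without solving the formula. We show in the Appendix that, if the formula is satisfiable, $n$ observations cannot distinguish $P$ from a law of the model with short sub-regressions. Conversely, a short accurate structure reveals a good assignment. This way of turning a learner into a randomized algorithm for an NP-hard problem goes back to Pitt and Valiant [13].

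**Remark** The true structures so obtained have fewer than $d/2$ responses, each with at least four and fewer than $d/2$ predictors. They lie in the search space of [15].

## 5 Conclusion and perspectives

For Gaussian covariates and large polynomial samples, collinearity does not prevent exhaustive search from finding short sub-regressions. Unless NP = RP, it does limit efficient methods. The limitation begins at $V=n$, up to powers of $d$. In the range of Corollary 1, the best attainable length is $k^{\Theta(\log V/\log n)}$.

These are worst-case results, and several questions remain open. We have not matched the constants in the exponent, nor treated $k<13$ in the lower bounds. Our algorithms need far more observations than covariates. Finally, the lower bounds use the rule that a response is never a predictor, and we do not know whether they persist when hierarchical systems are allowed as outputs.

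# Appendix

Throughout, $d$ is large, $\|\cdot\|$ on matrices is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We put $\varphi(x)=x-1-\log x$.

## 6 Properties of the loss

We say that $\tilde\Sigma$ is *$\eta$-close* to $\Sigma$ if $(1-\eta)\Sigma\preceq\tilde\Sigma\preceq(1+\eta)\Sigma$.

**Lemma 1** *Let $\tilde\Sigma$ be $\eta$-close to $\Sigma$, with $\eta\le1/3$.*

1. *The losses of a structure under $\Sigma$ and $\tilde\Sigma$ differ by at most $2d\eta$. The variance inflation factors differ by a factor of at most 2.*
2. *Two linear forms in $X$ that are uncorrelated under $\Sigma$ have absolute correlation at most $2\eta$ under $\tilde\Sigma$.*
3. *If $\Theta_{ij}=0$, then $|\tilde\Theta_{ij}|\le2\eta(\tilde\Theta_{ii}\tilde\Theta_{jj})^{1/2}$.*

**Proof.** Every conditional variance, and also $(\det\Sigma)^{1/d}$, is multiplied by a factor in $[1-\eta,1+\eta]$. This gives the first claim. The second follows from $\pm(\tilde\Sigma-\Sigma)\preceq\eta\Sigma$, which bounds the correlation by $\eta/(1-\eta)$. For the third, use $\pm(\tilde\Theta-\Theta)\preceq\frac\eta{1-\eta}\Theta$ and $\Theta\preceq(1+\eta)\tilde\Theta$. □

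**Lemma 2** *Suppose that two free covariates of $S$ have correlation $\rho$, or that two responses have partial correlation $\rho$ given all other covariates. Then $\Delta(S)\ge-\frac12\log(1-\rho^2)$.*

**Proof.** Under $Q_S$, two free covariates are independent, and two responses are independent given all the others. By the chain rule, the divergence to $Q_S$ is at least the corresponding mutual information or conditional mutual information. For Gaussian variables this equals $-\frac12\log(1-\rho^2)$. □

## 7 Exhaustive search

**Proof of Proposition 1.** Let $p$ be the true density, $q_S$ the density of $Q_S$, and $H(S)=-\log\int\sqrt{pq_S}$. If $\mu_1,\dots,\mu_d$ are the eigenvalues of $\Sigma$ relative to the covariance of $Q_S$, then
$$\Delta(S)=\frac12\sum_i\varphi(\mu_i),\qquad H(S)=\frac12\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}}.$$
The two summands are comparable on $[1/2,2]$, and the second is bounded away from zero elsewhere. So $4H(S)\ge c_1\min\{\Delta(S),1\}$.

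Write $\mathcal L$ for the log-likelihood. As in [2], Markov's inequality gives
$$\mathcal L(q_S)-\mathcal L(p)\le-2nH(S)+2t_S$$
except with probability $e^{-t_S}$. Take $t_S=|S|\log d+2d$. Since $\sum_Sd^{-|S|}\le(1+1/d)^{d^2}\le e^d$, the bound holds for all $S$ except with probability $e^{-d}$.

Next consider fitting the regression of $X^j$ on a set $A$ of $a$ covariates. Let $\xi\sim N(0,I_n)$ be the standardized population residuals. Let $\Pi$ project on the columns of the data indexed by $A$, so that $\Pi$ is independent of $\xi$. Twice the gain in log-likelihood over the population parameters is
$$g(j,A)=\|\Pi\xi\|^2+n\,\varphi\big(\|\xi-\Pi\xi\|^2/n\big).$$
A $\chi^2_m$ variable exceeds $m+2\sqrt{mt}+2t$, or falls below $m-2\sqrt{mt}$, each with probability at most $e^{-t}$ [12]. Take $t=(a+3)\log d$, so that $a=o(t)$ and $t=o(n)$ uniformly. Except with probability $3e^{-t}$,
$$\|\Pi\xi\|^2\le(2+o(1))t,\qquad\big|\|\xi-\Pi\xi\|^2-n\big|\le(2+o(1))\sqrt{nt},$$
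and so $g(j,A)\le5t$. There are at most $d^{a+1}$ pairs $(j,A)$ for each $a$, so this holds for all pairs except with probability $3/d$.

The maximized log-likelihood $\hat{\mathcal L}(S)$ therefore satisfies
$$2\big(\hat{\mathcal L}(S)-\mathcal L(p)\big)\le-4nH(S)+9|S|\log d+O(d\log d).$$
We conclude from $\hat{\mathcal L}(S^*)\ge\mathcal L(p)$, from $9\log d\le\frac9{10}\log n$, and from the fact that the penalty of $S^*$ is $O(kd\log n)$. □

## 8 The algorithms

### 8.1 Admissible partitions

With probability at least $1-2e^{-d/2}$, the singular values of a standard Gaussian $n\times d$ matrix lie within $2\sqrt d$ of $\sqrt n$ [4]. Since $\|\Theta\|\le2dV$, rounding changes those of the whitened data by $o(\sqrt d)$. On this event $\hat\Sigma$ is $(\tau/2)$-close to $\Sigma$, and the rest of the argument is deterministic. Note that $d\tau\le1/4$.

By Lemma 1, the true partition is admissible. Moreover, the $G_1$-neighbours of a covariate that lie in $J_f^*$ are among its true predictors, so there are at most $k$ of them.

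Rescale so that $\hat\Sigma$ has unit diagonal. Then $\hat\Theta_{jj}\le2V$, and every response has $\hat v_j(J_f)\ge1/\hat\Theta_{jj}$. For an admissible partition, let $C_f=\hat\Sigma_{ff}$ and let $C_r$ be $\hat\Theta_{rr}$ rescaled to unit diagonal. Both matrices satisfy
$$\|C-I\|\le d\tau,\qquad\|C^{-1}-I\|\le\tfrac43d\tau.\tag{5}$$

The function $T$ is invariant under diagonal rescaling and is at most $d$ times the logarithm of the condition number. The first two terms of (2) for $\hat\Sigma$ thus sum to at most $6d^2\tau=O(1/d)$. By Lemma 1, we get $\Delta=O(1/d)$ as soon as
$$\sum_{j\in J_r}\Big(\frac{\hat v_j(J_p^j)}{\hat v_j(J_f)}-1\Big)=O(1/d).\tag{6}$$

### 8.2 Algorithm A

**Proof of Theorem 1(a).** In an admissible partition, all $G_2$-neighbours of a response are free. A true response therefore has degree at most $k$ in $G_1\cap G_2$. So the 2-SAT problem is feasible, and the output is a structure of length at most $k$.

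The coefficients of the responses on all the free covariates form the matrix
$$B=\hat\Sigma_{rf}C_f^{-1}=-(\hat\Theta_{rr})^{-1}\hat\Theta_{rf}.$$
By (5), these two expressions give
$$|B_{ju}|\le|\hat\rho_{ju}|+2d^{3/2}\tau,\qquad|B_{ju}|\le(\hat\Theta_{uu}/\hat\Theta_{jj})^{1/2}\big(|\hat\theta_{ju}|+2d^{3/2}\tau\big).$$
If a free $u$ is not a predictor of $j$, then $|\hat\rho_{ju}|\le\tau$ or $|\hat\theta_{ju}|\le\tau$. In both cases $B_{ju}^2\hat\Theta_{jj}\le18d^3\tau^2V$. Setting these coefficients to zero raises the residual variance by at most
$$\|C_f\|\sum_{u\in J_f\setminus J_p^j}B_{ju}^2\le36d^4\tau^2V\,\hat v_j(J_f).$$
The sum in (6) is thus at most $3600d^6V/n\le3600/d$. □

### 8.3 Algorithm B

**Proof of Theorem 1(b).** The indicator of $J_f^*$ solves the linear program. If the rounded partition violated an edge constraint, both endpoints would have $x=1/2$, and $J_f^0$ would violate it too. So the partition is admissible. As $x_u\ge1/2$ on $J_f$, every covariate has at most $2k$ $G_1$-neighbours in $J_f$.

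Fix a response $j$, and use the inner product $\hat\Sigma$ on linear forms in $X$. Let $R$ be the current residual and $R_\infty$ the residual of $X^j$ on all of $J_f$.

*Each round multiplies $|A|+1$ by at most $2k^2+1$.* Let $e_s$ be $X^s$ standardized under $\Sigma$ if $s\in J_f^*$, and $e_s=\varepsilon_s$ if $s\in J_r^*$. These $d$ forms are orthonormal under $\Sigma$. Let $K(s)$ be the set of $u\in J_f$ whose absolute sample correlation with $e_s$ exceeds $\tau$.

If $s\in J_r^*$, then $\varepsilon_s$ is uncorrelated with every covariate except $X^s$, so $K(s)\subset\{s\}$. If $s\in J_f^*$, then $K(s)$ is $\{s\}$ when $s\in J_f$, and otherwise consists of $G_1$-neighbours of $s$. In this case $|K(s)|\le2k$. The expansion of a covariate $X^i$ in the $e_s$ involves at most $k$ indices of $J_f^*$, and possibly its own noise. The corresponding sets $K(s)$ thus cover at most $2k^2$ covariates other than $i$.

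Write $R=\sum_sc_se_s$. If $u\in J_f$ lies in no $K(s)$ with $c_s\ne0$, then
$$|\langle R,X^u\rangle|\le\tau\sum_s|c_s|\,\|e_s\|\le2\sqrt d\,\tau\|R\|,$$
so $u$ is not added. Since $R$ is a combination of the covariates in $A\cup\{j\}$, the claim follows.

*Each round contracts the residual.* Put $g=(\langle R,X^u\rangle)_{u\in J_f}$. Let $g^+$ agree with $g$ on the added covariates and vanish elsewhere. Then $\|g\|\le\sqrt{5/4}\,\|R\|$ and $\|g-g^+\|\le2d\tau\|R\|$. The coefficients of $R-R_\infty$ on the free covariates are $C_f^{-1}g$. By (5),
$$\Big\|R-R_\infty-\sum_ug_u^+X^u\Big\|\le\sqrt{5/4}\,\big(\tfrac43d\tau\|g\|+\|g-g^+\|\big)\le\gamma\|R\|.$$
The next residual $R^+$ therefore satisfies
$$\|R^+\|^2\le\|R_\infty\|^2+\gamma^2\|R\|^2.\tag{7}$$

We have $\gamma\le40n^{-0.35}\le n^{-1/3}/4$, and so $1/(1-\gamma^2)\le1+\gamma/2$. If a round added nothing, (7) would show that the loop had already stopped. There are thus at most $d$ rounds.

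Since $\|X^j\|^2\le2V\|R_\infty\|^2$, after $m$ rounds (7) gives
$$\|R\|^2\le\big(1+\gamma/2+2V\gamma^{2m}\big)\|R_\infty\|^2.$$
For $m=\lceil(3\lambda+1)/2\rceil$ we have $\gamma^{2m-1}\le1/(4V)$, so the loop stops within $m$ rounds. The length is then at most $(2k^2+1)^m$, and the sum in (6) is at most $d\gamma=O(1/d)$. □

## 9 The lower bounds

### 9.1 Laws of the model close to $P$

Let $\Sigma$ and $\Theta$ now refer to the law $P$ in (4). We have $\|\delta E\|_F\le\delta\sqrt d=(nd)^{-1/2}$. On the blocks $O^2=I$, so that $(I+\alpha O)^{-1}=\sigma^{-2}(I-\alpha O)$ there. It follows that, in operator norm,
$$\Sigma=I+\alpha O+o(1),\qquad\sigma^2\Theta=I-\alpha O+o(1)\ \text{ on the blocks}.\tag{8}$$
The padding covariates are standard Gaussian and independent of everything else.

Fix an assignment $z$, and let $f,r$ refer to $J_f(z)$ and its complement. Then $W_r=\alpha O_{rf}W_f+\sigma\varepsilon$, where $\xi=(W_f,\varepsilon)$ is standard Gaussian. Put $\Gamma=(I-\alpha O)E$. Substituting $W=X-\delta EX$ gives
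$$X_r=BX_f+\sigma(I-\delta\Gamma_{rr})^{-1}\varepsilon,\qquad B=(I-\delta\Gamma_{rr})^{-1}(\alpha O_{rf}+\delta\Gamma_{rf}).\tag{9}$$
Let $P_z$ be the law under which $(X_f,\varepsilon)$ is standard Gaussian and $X_r=BX_f+\sigma\varepsilon$. It follows the sub-regression model exactly, with predictors given by the supports of the rows of $B$. As $B=\alpha O_{rf}+o(1)$, every row has at least four nonzero entries.

**Lemma 3** *For every $z$, the covariance of $P$ is $11(nd)^{-1/2}$-close to that of $P_z$, and the total variation distance between $P^{\otimes n}$ and $P_z^{\otimes n}$ is $o(1)$. Under $P_z$, the variances are $1+o(1)$ and the variance inflation factors are at most $(nd^3)^D$.*

**Proof.** Under $P$, write $\big(X_f,(I-\delta\Gamma_{rr})^{-1}\varepsilon\big)=\Psi\xi$. We bound the two blocks of rows of $\Psi-I$ in Frobenius norm.

We have $X_f-W_f=\delta(EX)_f$, and the map $\xi\mapsto X$ has norm at most $2\sqrt2$. So the first block has norm at most $2\sqrt2\,\delta\sqrt d$. Since $\|\Gamma\|_F\le2\sqrt d$, the second has norm at most $4\delta\sqrt d$. Hence
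$$\|\Psi-I\|_F\le5\delta\sqrt d,\qquad\|\Psi\Psi'-I\|_F\le11(nd)^{-1/2}.$$

By (9), $P$ and $P_z$ are the images of $N(0,\Psi\Psi')$ and $N(0,I)$ under the same invertible linear map. This proves closeness. Since $\varphi(x)\le(x-1)^2$ near 1, it also gives $n\,\mathrm{KL}(P\|P_z)\le61/d$, and Pinsker's inequality bounds the total variation.

Finally, (8) and closeness give variances $1+o(1)$ and inflation factors at most $2\sigma^{-2}=2\cdot10^4(nd^2)^D\le(nd^3)^D$. □

**Lemma 4** *If $z$ satisfies the formula, every row of $B$ has at most 13 nonzero entries in construction (a), and at most $9b+4$ in construction (b).*

**Proof.** Let $a_j$ be the number of nonzero entries in row $j$ for a response, and put $a_j=1$ for a free covariate. By (3), there is at most one node $s(j)$ in $\{j\}\cup\mathcal N(j)$, and $s(t)=t$ for a node $t$. Row $j$ of $\Gamma$ is supported on the children of $s(j)$, and vanishes if there is no such node. The identity $B=\alpha O_{rf}+\delta\Gamma_{rf}+\delta\Gamma_{rr}B$ therefore gives, for every response $j$,
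$$a_j\le4+\sum_{t\text{ child of }s(j)}a_t.$$

In (a), the three children have no children and one of them is free. So $a_j\le4+4+4+1=13$.

In (b), a node has at most $b$ descendants on each of the next three levels. If all three levels exist, they carry the three literals of the clause, so one of them consists of free covariates. The recursion stops there, giving $a_j\le4+4b+4b+b$. If fewer levels exist, then $a_j\le4+8b$. □

### 9.2 Reading an assignment from a structure

**Lemma 5** *Let $S$ have loss at most $1/8$ under $P$. Then its free set agrees on the blocks with $J_f(z)$ for some assignment $z$. Moreover, suppose that a node $j$ and all its descendants carry literals that are false under $z$. Then $J_p^j$ contains $\mathcal N(t)$ for $t=j$ and for every descendant $t$ of $j$.*

**Proof.** By (8), two neighbours in a block have correlation and partial correlation $\pm1/2+o(1)$. Since $-\frac12\log\frac34>\frac18$, Lemma 2 shows that exactly one of them is free. Each block is connected and bipartite, so its free covariates form one of its halves. This defines $z$.

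Let $\mathcal D$ consist of $j$ and its descendants, and put $L=(I-\delta E)^{-1}$. Then $X^j=\sum_{t\in\mathcal D}L_{jt}W^t$, with $L_{jt}\ge\delta^D$. Every $t\in\mathcal D$ is a response. By (3), no $u\in\mathcal N(t)$ is a node, so $W^u=X^u$. Hence
$$X^j=\sum_{t\in\mathcal D}\sum_{u\in\mathcal N(t)}\alpha L_{jt}O_{tu}X^u+\sigma\sum_{t\in\mathcal D}L_{jt}\varepsilon_t.$$
The covariates $X^u$ in this sum are free and distinct, and their coefficients have absolute value at least $\alpha\delta^D/2=50\alpha\sigma$. The last term has variance at most $\sigma^2\|L\|^2\le2\sigma^2$, so $v_j(J_f)\le2\sigma^2$.

Suppose that one of these $u$ is missing from $J_p^j$. We have $J_p^j\subset J_f(z)$, and the covariance matrix of $J_f(z)$ is $I+o(1)$. By the triangle inequality,
$$v_j(J_p^j)^{1/2}\ge(50-o(1))\sigma-\sqrt2\,\sigma\ge40\sigma.$$
Then (2) gives $\Delta(S)\ge\frac12\log800$, a contradiction. □

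### 9.3 The reduction

**Proof of Theorem 2.** By Håstad's theorem [10], it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than $9/10$ of the clauses.

Suppose that an algorithm attains the goal in (a) or in (b). Given a formula, draw $n$ rounded observations from $P$. This takes polynomial time, up to an error $o(1)$ in total variation. Indeed, (4) is explicit and the coordinates have bounded densities, so $O(\log n)$ extra bits determine all the roundings with probability $1-o(1)$.

Run the algorithm for its allotted time. Accept if its free set agrees on the blocks with some $J_f(z)$, and $z$ satisfies more than $9/10$ of the clauses. A formula of the second kind is never accepted.

Now let $z^*$ satisfy the formula. By Lemmas 3 and 4, $P_{z^*}$ belongs to the class in the statement. For (b), this uses $(nd^3)^{3\ell-1}\le n^{4\ell}$. By Lemma 3, our sample is within $o(1)$ in total variation of a sample from $P_{z^*}$. So, with probability bounded away from zero, the output $S$ meets the bound on length or size and is accurate for $P_{z^*}$. By Lemmas 1 and 3, its loss under $P$ is at most $1/10+o(1)\le1/8$. Let $z$ be given by Lemma 5.

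In (a), a violated clause would force its top node to have at least 16 predictors. So $z$ satisfies every clause.

In (b), a violated clause forces each of its $w$ nodes on level 0 to have at least $4b^\ell$ predictors. If at least $N/10$ clauses were violated, we would have
$$|S|\ge\frac N{10}\cdot\frac d{18N}\cdot4b^\ell=\frac{d\,b^\ell}{45}>\frac{d\,b^\ell}{50}.$$

In both cases the formula is accepted with probability bounded away from zero. Repeating the test gives NP = RP. □

**Proof of Corollary 1.** For $k\ge22$ we have $2k^2+1\le k^{9/4}$, so Theorem 1(b) gives length at most $k^{4\lambda}$.

For the lower bound, take $b=\lfloor(k-4)/9\rfloor$ and $\ell=\lfloor\lambda/4\rfloor$. Then $b^\ell\le d^{1/4}$ and $\mathcal M_d(9b+4,n^{4\ell})\subset\mathcal M_d(k,n^\lambda)$. Since $k\le9b+12\le b^5$ and $50\le k^{1.3}$,
$$b^\ell/50\ge k^{\lambda/20-3/2}\ge k^{\lambda/40}.$$
A structure of length at most $k^{\lambda/40}$ thus has size at most $d\,b^\ell/50$, and Theorem 2(b) applies. □

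**Proof of Corollary 2.** Apply Theorem 2(b) with $\nu/2$ in place of $\nu$, $b=2$ and $\ell=\lfloor(1-\nu/2)\log_2d\rfloor$. Then $d\,b^\ell/50\ge d^{2-\nu}$, which proves the first claim.

For the second, a structure within $d^{2-\nu}$ of the minimum has $\mathrm{BIC}(S)\le\mathrm{BIC}(S^*)+d^{2-\nu}$. By Proposition 1, with probability $1-o(1)$ every such structure satisfies
$$c_1n\min\{\Delta(S),1\}+\tfrac1{10}|S|\log n\le d^{2-\nu}+22C_1d\log n.$$
It is then accurate and has size at most $d^{2-\nu}$, so the first claim applies. □
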